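# The Price of Truthfulness in Fully Coordinated Multi-carrier Energy Efficient Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical spectrum coordination, $N$ selfish users pick distinct carriers one after another. Wiecek, Haddad, Habachi and Hayel showed how to choose the order so that every user keeps a certified fraction $\alpha$ of his best energy efficiency. The order is computed from the users' channel gains. How much of the guarantee survives if these gains are private and can be misreported? We study truthful mechanisms without payments or verification that grant carriers exclusively, may randomize, and may leave users silent. For fixed $\alpha\in(0,1)$ and $N\to\infty$, the best fraction they can guarantee to every user, in expectation and in the worst case over gains certified at level $\alpha$, is

$$\Theta\Big(\sqrt{\ln N}\;e^{-\sqrt{2\ln N\,\ln(1/\alpha)}}\Big).$$

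Our upper and lower bounds differ by a factor $e+o(1)$. Thus no truthful mechanism preserves a constant fraction, but the loss is smaller than every power of $N$. The rate is attained by a polynomial-time algorithm that does not know $\alpha$. Its worst-case guarantee exceeds those of proportional fairness and of the partial allocation mechanism by a factor of order $\sqrt{\ln N}$.

**Index Terms.** Spectrum coordination, multi-carrier networks, energy efficiency, truthful mechanisms, max-min fairness.

## I. Introduction

Battery life and operating costs have made bits per joule a central measure of wireless performance. Under this measure a transmitter does best to put all its power on one carrier [3]. When carriers are at least as numerous as users, interference can therefore be avoided altogether, and it remains to decide who gets which carrier.

Wiecek, Haddad, Habachi and Hayel [1] decide this through a hierarchy. Users with few good carriers choose early, and users with many choose late. If the user in position $j$ has $j$ carriers worth at least $\alpha$ times his best one, then everybody keeps a fraction $\alpha$ of his best energy efficiency, however many users there are.

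A high position is profitable, as [1, Remark 2] observes. A user can obtain one by claiming that his alternative carriers are poor. This paper asks how far the guarantee of [1] can be carried over to mechanisms in which such claims do not pay.

## Related Work

The energy efficiency game comes from Goodman and Mandayam [2], and its multi-carrier form from Meshkati *et al.* [3]. Hierarchical versions are studied in [1], [4], where users choose powers and carriers but do not misreport gains.

With private gains, the problem becomes one of assignment without money. Aziz *et al.* [5] show that truthful mechanisms for additive valuations can guarantee only an $O(N^{-1/5})$ fraction of the optimal egalitarian value. In their example many agents value only one common object, so it gives no bound for fixed $\alpha>0$. We use their method of symmetrizing the mechanism and letting one agent imitate another type. Charikar *et al.* [8] use imitation to prove a $2^{\Omega(\sqrt{\log N})}$ lower bound for a different objective, the metric distortion of truthful matching.

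The closest positive result is the partial allocation mechanism of Cole, Gkatzelis and Goel [6]. It truthfully gives each agent at least $1/e$ of his proportionally fair utility. Abebe *et al.* [7] adapt it to matching. They also prove $2^{\Theta(\sqrt{\log N})}$ bounds on how much an agent's Nash bargaining utility can fall when others leave. These works do not determine the guarantee studied here.

Several ingredients of our algorithms are known. Withholding service in place of payments is money burning [9], and sequential offers that worsen with use appear in [10]. Randomly shifted geometric rounding is used in [11], [12]. Our removal of the parameter $\alpha$ is in the spirit of the consensus estimates of [11].

## Contributions

For $\alpha\in(0,1)$, put

$$\lambda=\ln\frac1\alpha,\qquad z=\sqrt{2\lambda\ln N},\qquad \Phi_N(\alpha)=\frac{1-\alpha}{\lambda\sqrt\alpha}\,z\,e^{-z}. \tag{1}$$

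We consider mechanisms without payments that grant carriers exclusively and may leave users silent. Guarantees refer to the expected utility of each user, in the worst case over gains certified at level $\alpha$.

- No truthful mechanism guarantees more than $\Phi_N(\alpha)+4e^{-z}/\sqrt\alpha$ (Proposition 1).
- For fixed $\alpha$, proportional fairness and partial allocation guarantee $\Theta(e^{-z})$ (Proposition 2).
- One truthful algorithm guarantees $(1/e-o(1))\Phi_N(\alpha)$ for every fixed $\alpha$ as $N\to\infty$ (Propositions 3 and 4).

Sec. II gives the model and Sec. III the reporting game. Sec. IV presents the impossibility result and Sec. V the algorithms. Sec. VI evaluates the bound for finite networks, and Sec. VII concludes. The propositions are proved in the Appendix.

## II. System Model and Problem Statement

### A. System Model and Notations

There are $N\ge3$ users and $K\ge N$ carriers. User $n$ has a nonzero vector $g_n=(g_n^1,\dots,g_n^K)$ of nonnegative channel gains. If he transmits alone on carrier $k$ with power $p$, his energy efficiency is $R_nf(g_n^kp/\sigma^2)/p$. Here $R_n$ is his rate, $\sigma^2$ the noise variance, and $f$ a sigmoidal efficiency function.

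Let $\gamma^*$ be the positive solution of $xf'(x)=f(x)$. For $g_n^k>0$ the optimal power is $\gamma^*\sigma^2/g_n^k$, which yields utility $R_nf(\gamma^*)g_n^k/(\gamma^*\sigma^2)$ [1], [3]. Carrier $k$ thus gives user $n$ the fraction

$$\rho_n^k=\frac{g_n^k}{\max_l g_n^l}$$

of his best utility. A silent user has utility zero.

### B. The Hierarchical Guarantee

Let $\rho_n(j)$ be the $j$-th largest of $\rho_n^1,\dots,\rho_n^K$. The best level that a hierarchy can certify for the profile $g=(g_1,\dots,g_N)$ is

$$\alpha^*(g)=\max_\pi\ \min_{1\le j\le N}\rho_{\pi(j)}(j),$$

where $\pi$ ranges over orderings of the users. The $\delta$-OCSC Algorithm of [1] searches for this value by bisection with precision $\delta$, and stops early once it exceeds $1/(1+\gamma^*)$. Every user then obtains a fraction at least

$$\min\{\alpha^*(g)-\delta,\ 1/(1+\gamma^*)\}. \tag{2}$$

Call carrier $k$ *$a$-good* for user $n$ if $\rho_n^k\ge a$. Let $D(a)$ be the number of users left out by a maximum matching of users to $a$-good carriers. It is nondecreasing in $a$. If $\alpha^*(g)\ge\alpha$, then $D(\alpha)=0$. Our guarantees will need only this weaker condition.

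## III. The Game Theoretic Formulation

Each user reports a gain vector, which the coordinator cannot verify. A *mechanism* maps the reports to a lottery over assignments in which each user has at most one carrier and each carrier at most one user. There are no payments. A user who is granted a carrier sets his own power, knowing his true gain.

Let $x_n^k(g)$ be the probability that user $n$ is granted carrier $k$. The matrix $x$ is nonnegative, and its row and column sums are at most one. We call such matrices *feasible*. By the Birkhoff–von Neumann theorem, every feasible matrix can be implemented as a lottery, in polynomial time.

Users maximize expected utility. Under truthful reports, the normalized payoff of user $n$ is

$$U_n=\sum_k\rho_n^kx_n^k(g).$$

The mechanism is *truthful* if, for every $n$, every profile $g$ and every report $g_n'$,

$$\sum_k\rho_n^kx_n^k(g)\ \ge\ \sum_k\rho_n^kx_n^k(g_n',g_{-n}).$$

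Its *guarantee at level $\alpha$* is the infimum of $\min_nU_n$ over profiles with $\alpha^*(g)\ge\alpha$. Let $G_N(\alpha)$ be the supremum of this guarantee over truthful mechanisms, which may be designed for the given $\alpha$. All our bounds hold for every $K\ge N$, so we omit $K$ from the notation.

## IV. Limits of Truthful Spectrum Coordination

The hard example consists of groups of users of increasing size. Each group has its own carriers, worth $\alpha$, and values the carriers of all smaller groups at $1$. Those better carriers are too few to serve the group. To keep its members from imitating the next smaller group, the mechanism must therefore serve them about $1/\alpha$ times as often as that group. These factors multiply along the chain, while no probability can exceed one.

**Proposition 1.** *Let $\alpha\in(0,1)$, and let $1=m_0\le m_1\le\dots\le m_t=N$ be integers. Then*

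$$G_N(\alpha)\le\alpha^t+(1-\alpha)\sum_{i=1}^t\alpha^{i-1}r_i,\qquad r_i=\min\Big\{1,\frac{m_{i-1}}{m_i-m_{i-1}+1}\Big\}. \tag{3}$$

*In particular,*

$$G_N(\alpha)\le\Phi_N(\alpha)+\frac{4e^{-z}}{\sqrt\alpha}. \tag{4}$$

See Appendix A for the proof. Comparing (4) with (2) gives the following.

**Corollary 1.** *For every fixed $\alpha\in(0,1)$, $G_N(\alpha)\to0$ as $N\to\infty$. For fixed $\delta\in(0,1)$ and large $N$, no truthful mechanism achieves the guarantee (2), even in expectation.*

*Remark 1.* Silence must be allowed if anything better than $1/N$ is wanted. Suppose that a truthful mechanism always serves everybody, and let all users have gains $(1,\alpha,\dots,\alpha)$. Some user $n$ has $x_n^1\le1/N$. His payoff is $\alpha+(1-\alpha)x_n^1$, so no report can increase $x_n^1$. If his gains are instead $(1,0,\dots,0)$, he obtains at most $1/N$, although $\alpha^*\ge\alpha$.

## V. Proposed Spectrum Coordination Algorithms

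We first determine what the existing approach achieves. A *proportionally fair* allocation is a feasible $x$ maximizing $\prod_nU_n$. The *partial allocation* mechanism [6], [7] multiplies its row $n$ by

$$\frac{\prod_{m\ne n}U_m(x)}{\max_{x'\text{ feasible}}\prod_{m\ne n}U_m(x')}. \tag{5}$$

This mechanism is truthful, and the factor (5) lies in $[1/e,1]$. We recall the short argument in Appendix B.

**Proposition 2.** *For every $\alpha\in(0,1)$, the guarantee of proportional fairness at level $\alpha$ lies between*

$$\frac{e^{-z}}2\qquad\text{and}\qquad\frac{4e^{-z}}{\alpha^{3/2}(1-\alpha)}.$$

*The same holds for partial allocation, with the lower bound divided by $e$.*

The proof is in Appendix B. It allows us to say exactly when a constant guarantee survives.

**Corollary 2.** *For a sequence $\alpha_N\in(0,1)$, we have $\liminf_NG_N(\alpha_N)>0$ if and only if $1-\alpha_N=O(1/\ln N)$.*

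Indeed, under this condition $z$ is bounded, and Proposition 2 applies. Otherwise, since $G_N$ is nondecreasing, we may replace $\alpha_N$ by $\max\{\alpha_N,1/2\}$. Then $z\to\infty$ along a subsequence, and (4) is at most $\sqrt2(z+4)e^{-z}$.

For fixed $\alpha$, Propositions 1 and 2 leave a gap of order $\sqrt{\ln N}$. The next two algorithms show that Proposition 1 has the correct order. They use the parameters

$$L=\lceil\ln N\rceil,\quad\eta=\frac1L,\quad J=\lfloor\eta N\rfloor,\quad y_0=\frac{\eta^2J}N,\quad\nu=\frac{\eta(1-\eta)}N.$$

### A. The $a$-Quota Complete Spectrum Coordination Algorithm ($a$-QCSC Algorithm)

Users still choose in a hierarchy, but the order is random and each user claims only a *share* of a carrier, that is, a probability of using it. Each carrier has a quota that falls when it is claimed and recovers steadily, as in a token bucket. The parameter is $a\in(0,1)$.

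**Algorithm 1** ($a$-QCSC). Draw a uniformly random ordering of the users and cut it into $\lfloor N/J\rfloor$ blocks of $J$ users. The remaining users are silent. At the start of each block, set $y^k=y_0$ for every carrier $k$. For each user $n$ of the block in turn:

1. Draw a fresh uniform $\varphi\in[0,1)$. For every $k$, let $q^k$ be the largest element of $\{a^{i+\varphi}:i\in\mathbb Z\}$ not exceeding $y^k$.
2. Choose a carrier $\kappa$ maximizing $g_n^kq^k$. Break ties in favor of larger $q^k$, and then by index. Give user $n$ the share $q^\kappa$ of carrier $\kappa$.
3. Subtract $\eta q^\kappa$ from $y^\kappa$. Then add $\nu$ to every $y^k$.

After the last block, grant each carrier to at most one of its claimants, with probabilities equal to their shares.

**Proposition 3.** *The $a$-QCSC Algorithm is feasible and truthful, and takes $O(NK)$ arithmetic and rounding operations. Moreover, fix $\alpha\in(0,1)$. If $a\ge\alpha-\eta$ and $D(a)\le L^2$, then every user obtains*

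$$U_n\ge\big(1/e-o(1)\big)\Phi_N(\alpha)\qquad(N\to\infty),$$

*where the error term depends only on $\alpha$ and $N$.*

The proof is in Appendix C. If $\alpha$ is known, one can take $a=\alpha$.

*Remark 2.* The gain over proportional fairness comes from the rounding. Two unequal offers differ by a factor at least $1/a$, so a user never takes a smaller share than an $a$-good carrier offers him. This keeps flexible users away from scarce carriers. Averaging over $\varphi$ contributes a factor $1/s$ to our bound on the $s$-th inverse moment of the shares. Over $t=\Theta(\sqrt{\ln N})$ moments, these factors improve the guarantee by about $(t!)^{1/t}$.

### B. The Universal Complete Spectrum Coordination Algorithm (UCSC Algorithm)

Computing $a$ from all the reports would create a new incentive to lie. We instead give each user a mixture over values of $a$, with weights determined by the other users.

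**Algorithm 2** (UCSC).

1. For $i=1,\dots,L-1$, compute the matrix of shares $x^{(i)}$ of Algorithm 1 with $a=i/L$.
2. For each user $n$, let $D^{-n}$ be the function $D$ of the profile without him. Put $F_i^{-n}=\min\{1,D^{-n}(i/L)/L^2\}$ for $i<L$, and $F_L^{-n}=1$.
3. Implement the matrix whose row $n$ is

$$x_n=\frac1{1+\eta}\sum_{i=1}^{L-1}\big(F_{i+1}^{-n}-F_i^{-n}\big)\,x_n^{(i)}.$$

**Proposition 4.** *The UCSC Algorithm is feasible and truthful, and takes polynomially many operations. For every fixed $\alpha\in(0,1)$, as $N\to\infty$, it gives every user at least $(1/e-o(1))\Phi_N(\alpha)$, uniformly over profiles with $D(\alpha)=0$.*

The proof is in Appendix D. Together with Proposition 1, it gives our main conclusion.

**Corollary 3.** *For every fixed $\alpha\in(0,1)$,*

$$\frac1e\ \le\ \liminf_{N\to\infty}\frac{G_N(\alpha)}{\Phi_N(\alpha)}\ \le\ \limsup_{N\to\infty}\frac{G_N(\alpha)}{\Phi_N(\alpha)}\ \le\ 1.$$

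*The same bounds hold if the guarantee is required on all profiles in which some assignment gives every user an $\alpha$-good carrier.*

## VI. Numerical Results

The table evaluates (3), rounded upward. In each row, a hierarchy computed from the true gains gives every user at least $\alpha$.

| $\alpha$ | $N$ | $(m_0,\dots,m_t)$ | Upper bound on $G_N(\alpha)$ |
|---|---|---|---|
| 0.5 | 30 | (1, 6, 30) | 0.394 |
| 0.5 | 100 | (1, 12, 100) | 0.326 |
| 0.5 | 1000 | (1, 19, 180, 1000) | 0.209 |
| 0.2 | 30 | (1, 9, 30) | 0.195 |
| 0.2 | 100 | (1, 18, 100) | 0.120 |
| 0.2 | 1000 | (1, 66, 1000) | 0.064 |

Truthfulness thus has a cost already at 30 users, a size simulated in [1]. Both values of $\alpha$ exceed $1/(1+\gamma^*)\approx0.134$, the level above which [1] certifies an exact equilibrium when $\gamma^*\approx6.47$.

These are worst-case figures and do not describe independent fading. Also, the error term in Propositions 3 and 4 decays slowly, and we claim no advantage over partial allocation at these sizes.

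## VII. Conclusion

A hierarchy can protect every user when the channel gains are known. When they are private and there are no payments, the best worst-case protection under exclusive carrier use has order $\sqrt{\ln N}\,e^{-\sqrt{2\ln N\ln(1/\alpha)}}$ for fixed $\alpha$. A chain of imitations forces this loss, and random hierarchies with rounded quotas match it. The leading constant remains undetermined within a factor $e$.

## Appendix

### A. Proof of Proposition 1

Relabeling the users uniformly at random before running a mechanism preserves truthfulness and does not lower its guarantee. We may therefore assume that users with equal reports receive equal rows of $x$.

**The example.** Let $P_i=\{1,\dots,m_i\}$. Let $v_0$ have gain $1$ on carrier $1$ and zero elsewhere. For $1\le i\le t$, put

$$v_i^k=\begin{cases}1,&k\in P_{i-1},\\ \alpha,&k\in P_i\setminus P_{i-1},\\ 0,&k\notin P_i.\end{cases}$$

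Fix the reports of users $m_{i-1}+1,\dots,m_i$ at $v_i$, for each $i\ge1$. Only the report of user $1$ will vary. Whatever he reports, the ordering $1,\dots,N$ shows that $\alpha^*\ge\alpha$.

Let $h_i$ be the probability that user $1$ receives a carrier in $P_i$ when he reports $v_i$. For $i\ge1$, at least $m_i-m_{i-1}+1$ users then report $v_i$. By symmetry, he receives a carrier in $P_{i-1}$ with probability at most $r_i$.

If his true gains are $v_i$, telling the truth therefore gives him at most $\alpha h_i+(1-\alpha)r_i$. Reporting $v_{i-1}$ gives him at least $h_{i-1}$, since he values all of $P_{i-1}$ at $1$. Hence

$$h_{i-1}\le\alpha h_i+(1-\alpha)r_i.$$

The guarantee is at most $h_0$, his payoff when his gains are $v_0$. Iterating and using $h_t\le1$ proves (3).

Zero gains are not essential. Replacing them by $\varepsilon<\alpha$ adds at most $\varepsilon$ to each payoff bound, and one can let $\varepsilon\to0$.

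**The group sizes.** Let $t\ge1$ be the largest integer with $\alpha^{t(t-1)/2}\ge1/N$, and put $c=\alpha^{(t-1)/2}N^{-1/t}$. The choice of $t$ and the inequality $\lambda t/2+(\ln N)/t\ge z$ give

$$\alpha^t<c\le\alpha^{t-1},\qquad t\le\frac z\lambda+1,\qquad c\le\frac{e^{-z}}{\sqrt\alpha}. \tag{6}$$

Define

$$\theta_i=c\,\alpha^{1-i},\qquad M_i=\prod_{j=1}^i\theta_j^{-1},\qquad m_i=\lfloor M_i\rfloor. \tag{7}$$

Then $\theta_i\le\alpha^{t-i}\le1$, $M_0=1$ and $M_t=N$.

We have $m_i-m_{i-1}+1\ge M_i-M_{i-1}$. If $\theta_i\le1/2$, this gives $r_i\le\theta_i/(1-\theta_i)\le\theta_i+2\theta_i^2$. If $\theta_i>1/2$, then $r_i\le1\le\theta_i+2\theta_i^2$ as well. Since $\alpha^{i-1}\theta_i=c$ and $\sum_i\theta_i\le1/(1-\alpha)$, inequality (3) yields

$$G_N(\alpha)\le\big((1-\alpha)t+3\big)c.$$

Now (6) gives (4). ∎

### B. Proof of Proposition 2

Let $x$ maximize $\sum_n\ln U_n$. All $U_n$ are positive. The optimality conditions give multipliers $\xi_k\ge0$ for the carriers and $\zeta_n\ge0$ for the users such that

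$$\rho_n^k/U_n\le\xi_k+\zeta_n,\quad\text{with equality if }x_n^k>0. \tag{8}$$

A multiplier is positive only if its column or row sums to one. Multiplying (8) by $x_n^k$ and summing over $k$ gives

$$\sum_k\xi_kx_n^k+\zeta_n=1. \tag{9}$$

We view $\xi_k$ as a price. By (9), $\zeta_n\le1$ and each user spends at most one.

**Lower bound.** Let $\mu$ match all users to $\alpha$-good carriers, and put $W=1+\max_k\xi_k$. Applying (8) to a user's best carrier gives $U_n\ge1/W$. It suffices to prove $W\le2e^z$, so assume $W\ge2$.

If $x_n^l>0$, then (8) gives $\xi_{\mu(n)}+\zeta_n\ge\alpha/U_n\ge\alpha(\xi_l+\zeta_n)$. Since $\zeta_n\le1$,

$$1+\xi_{\mu(n)}\ge\alpha(1+\xi_l). \tag{10}$$

Let $C(w)$ count the carriers with $1+\xi_k\ge w$. For $w\ge2$, these carriers are fully allocated and each has price at least $w/2$. At least $(w/2)C(w)$ users must therefore hold shares of them. By (10) and the injectivity of $\mu$,

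$$\min\{N,C(\alpha w)\}\ge(w/2)\,C(w).$$

Put $T=\ln(W/2)$ and iterate from $C(W)\ge1$. We obtain

$$\ln N\ge\sum_{i=0}^{\lfloor T/\lambda\rfloor}(T-i\lambda)\ge\frac{T^2}{2\lambda}.$$

Hence $T\le z$, as required.

**Upper bound.** Take the profile of Appendix A with the sizes (7), giving user $1$ the gains $v_0$. Put $d=\alpha(1-\alpha)/4$. By (6), it suffices to show $U_1\le c/d$. This is trivial if $c>1/4$.

Otherwise, let $I\le t$ be the largest index with $\theta_I\le1/4$. Then $\theta_I\ge\alpha/4$, by maximality if $I<t$ and by (6) if $I=t$. Write $\omega_i=\min_{k\in P_i}\xi_k$. We prove by downward induction that

$$\omega_{i-1}\ge d/\theta_i\qquad(1\le i\le I). \tag{11}$$

There are $m_i-m_{i-1}\ge M_i-2M_{i-1}\ge M_i/2$ users with gains $v_i$. One of them, say $n$, has total share at most $2\theta_i$ in $P_{i-1}$. By (8), $\omega_{i-1}\ge1/U_n-\zeta_n$.

- If he has no share in $P_i\setminus P_{i-1}$, then $U_n\le2\theta_i$. Thus $\omega_{i-1}\ge1/(2\theta_i)-1\ge1/(4\theta_i)$, which gives (11).
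- If he has a share of some $k\in P_i\setminus P_{i-1}$, then $\xi_k=\alpha/U_n-\zeta_n\ge0$. It follows that $\omega_{i-1}\ge(1-\alpha)/U_n\ge1-\alpha$, which gives (11) for $i=I$. It also follows that $\omega_i\le\xi_k\le\alpha\omega_{i-1}$. This gives (11) for $i<I$ by induction, since $\alpha\theta_{i+1}=\theta_i$.

Finally, user $1$ has a positive share of carrier $1$, so $1/U_1\ge\omega_0\ge d/c$.

**Partial allocation.** This is the argument of [6]. With the other reports fixed, the denominator of (5) is constant. The payoff of user $n$ is thus proportional to $\prod_mU_m(x)$, evaluated with his true gains, and his truthful report maximizes this product.

Optimality of $x$ gives $\sum_mU_m(x')/U_m(x)\le N$ for every feasible $x'$. By the arithmetic–geometric mean inequality, (5) is at least $(1-1/N)^{N-1}\ge1/e$. It is clearly at most one. ∎

### C. Proof of Proposition 3

**Feasibility and truthfulness.** A claim removes at most a fraction $\eta$ of a quota, so quotas stay positive. During one block, a carrier receives total quota $y_0+J\nu=\eta J/N$. Its shares in that block therefore sum to at most $J/N$, and its shares over all blocks to at most one. Each user claims only one carrier, so the matrix is feasible. Also, every quota is at most $\eta J/N=y_0/\eta$.

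For a fixed ordering and fixed offsets, a user's offers do not depend on his report, and step 2 selects the best offer for the reported gains. This proves truthfulness. Each user requires $O(K)$ operations.

**Notation.** From now on $N$ is large, and implied constants depend only on $\alpha$. Fix a user $n_0$ with best carrier $b$. Let $\mu$ match all but at most $L^2$ users to $a$-good carriers. Let $S$ consist of $b$ and the matched carriers, so that $|S|\le2N$.

Consider one block. Let $y_j^k$ be the quota of carrier $k$ seen by its $j$-th user, and let $\kappa_j$ and $q_j$ be that user's carrier and share. For integers $s\ge1$, define

$$\Psi_s(j)=\sum_{k\in S}(y_j^k)^{-s},\qquad Z_s=\frac1J\sum_{j=1}^J\mathbb E\,\Psi_s(j),\qquad \Delta_s(j)=q_j\,(y_j^{\kappa_j})^{-s-1}\,\mathbf 1\{\kappa_j\in S\}.$$

Let $\mathcal H_j$ record the identities and offsets of the first $j-1$ users of this block only. It determines the quotas $y_j^k$. Given $\mathcal H_j$, the next user is uniform among $N-j+1\ge(1-\eta)N$ users. Each rounded quota has the distribution of $y_j^ka^u$, with $u$ uniform on $[0,1)$.

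**Step 1: the effect of one claim.** Suppose that the $j$-th user $n$ is matched by $\mu$. Then $q_j\ge q^{\mu(n)}$. Otherwise the grid would force $q_j\le aq^{\mu(n)}$, so that

$$\rho_n^{\kappa_j}q_j\le aq^{\mu(n)}\le\rho_n^{\mu(n)}q^{\mu(n)},$$

contradicting the choice of $\kappa_j$ and the tie rule. Since $q_j\le y_j^{\kappa_j}$, we get $\Delta_s(j)\le q_j^{-s}\le(q^{\mu(n)})^{-s}$. The mean of the last expression over the offset is

$$A_s\,(y_j^{\mu(n)})^{-s},\qquad\text{where }A_s=\int_0^1a^{-su}\,du.$$

For an unmatched user, $q_j\le y_j^{\kappa_j}$ gives $\Delta_s(j)\le\Psi_s(j)$. Summing over the possible users and using the injectivity of $\mu$, we obtain

$$\mathbb E[\Delta_s(j)\mid\mathcal H_j]\le\frac{A_s+L^2}{(1-\eta)N}\,\Psi_s(j). \tag{12}$$

**Step 2: a recursion for the moments.** Apply the mean value theorem to $y\mapsto y^{-s}$, first for the subtraction in step 3 of the algorithm and then for the addition. This gives

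$$\Psi_s(j+1)-\Psi_s(j)\le s\eta(1-\eta)^{-s-1}\Delta_s(j)-s\nu\,\Psi_{s+1}(j+1).$$

Sum over $j<J$, take expectations, and use (12), $\Psi_s(J)\ge0$ and $\Psi_s(1)=|S|y_0^{-s}$. After dividing by $s\nu J$ and adding the term $j=1$ of $Z_{s+1}$, we find

$$Z_{s+1}\le|S|y_0^{-s-1}\Big(\frac1J+\frac{y_0}{s\nu J}\Big)+c_sZ_s,\qquad c_s=(1-\eta)^{-s-3}(A_s+L^2).$$

Since $y_0/(\nu J)=\eta/(1-\eta)\to0$ and $J\to\infty$, for large $N$ and all $s\ge1$ we have

$$Z_{s+1}\le Ny_0^{-s-1}+c_sZ_s. \tag{13}$$

To bound $Z_1$, use the nonnegative potential $\sum_{k\in S}\ln\big(y_0/(\eta y_j^k)\big)$, which starts at $|S|\ln(1/\eta)$. Each claim raises it by at most $-\ln(1-\eta)\le1$. The following addition lowers it by at least $\nu\Psi_1(j+1)$. Hence $\nu\sum_{j=2}^J\Psi_1(j)\le2N\ln(1/\eta)+N$, and for large $N$,

$$Z_1\le\frac N{y_0}\Big(\frac2J+\frac{\eta\,(2\ln(1/\eta)+1)}{1-\eta}\Big)\le\frac N{y_0}. \tag{14}$$

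**Step 3: solving the recursion.** In this proof take $t=\lceil z/\lambda\rceil=\Theta(\sqrt{\ln N})$, and write $\ell=\ln\ln N$. By (13) and (14),

$$Z_t\le N\sum_{s=1}^ty_0^{-s}\prod_{i=s}^{t-1}c_i. \tag{15}$$

Put $\beta_i=\alpha^{-i}/(\lambda i)$. From $a\ge\alpha(1-\eta/\alpha)$ we get $A_i\le(1-\eta/\alpha)^{-i}\beta_i$. Thus $c_i\le\beta_iE_i$, where

$$E_i=(1-\eta/\alpha)^{-2i-3}\big(1+L^2\lambda t\,\alpha^i\big)\ge1\qquad(1\le i<t).$$

We have $\sum_{i<t}\ln E_i=O(\ell^2)$. Indeed, the first factors contribute $O(\eta t^2)=O(1)$. Among the second factors, the first $O(\ell)$ contribute $O(\ell)$ each, and the rest contribute $O(1)$ in total by comparison with a geometric series.

Next, $y_0\ge\eta^3/2$, so $\ln(\lambda t/y_0)=O(\ell)$. Uniformly in $1\le s\le t$,

$$y_0^{-s}\prod_{i=1}^{s-1}\beta_i^{-1}\le\Big(\frac{\lambda t}{y_0}\Big)^s\alpha^{s(s-1)/2}=\exp\Big(O(s\ell)-\frac{\lambda s(s-1)}2\Big)\le e^{O(\ell^2)}.$$

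Substituting both estimates in (15), and absorbing factors $t$ and $\lambda t$ in the error term, gives

$$Z_t\le e^{O(\ell^2)}N\prod_{i=1}^{t-1}\beta_i=e^{O(\ell^2)}\,\frac{N\alpha^{-t(t-1)/2}}{\lambda^t\,t!}.$$

Now $\ell^2/t\to0$, $t!\ge(t/e)^t$, $\lambda t\ge z$, and

$$\frac{\lambda t}2+\frac{\ln N}t=z+\frac{(\lambda t-z)^2}{2\lambda t}=z+o(1).$$

Therefore

$$Z_t^{-1/t}\ge(1-o(1))\,\frac{z\,e^{-z}}{e\sqrt\alpha}. \tag{16}$$

**Step 4: the payoff of user $n_0$.** Condition on his belonging to the block, an event of probability $J/N$, and let $Y$ be the quota he sees on carrier $b$. Without this conditioning, the probability that he is the $j$-th user given $\mathcal H_j$ is at most $1/((1-\eta)N)$. Hence the conditional moment satisfies

$$\mathbb E[Y^{-t}]\le\frac NJ\sum_{j=1}^J\frac{\mathbb E\,\Psi_t(j)}{(1-\eta)N}=\frac{Z_t}{1-\eta}.$$

By Jensen's inequality, $\mathbb EY\ge\big(Z_t/(1-\eta)\big)^{-1/t}$.

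His normalized payoff is at least the share he is offered on $b$. Given $Y$, this share has mean

$$Y\int_0^1a^u\,du\ \ge\ Y\Big(1-\frac\eta\alpha\Big)\frac{1-\alpha}\lambda.$$

All blocks have the same distribution, and he belongs to one of them with probability at least $1-\eta$. Combining these facts with (16) gives $U_{n_0}\ge(1/e-o(1))\Phi_N(\alpha)$. ∎

### D. Proof of Proposition 4

The weights $w_i^{-n}=F_{i+1}^{-n}-F_i^{-n}$ are nonnegative, sum to at most one, and do not depend on the report of user $n$. Truthfulness and the bound on row sums therefore follow from Proposition 3. The algorithm needs $L-1$ runs of Algorithm 1, $O(NL)$ maximum matchings and one Birkhoff–von Neumann decomposition.

For the column sums, define $F_i$ and $w_i$ in the same way from the full profile. Removing a user lowers the size of a maximum matching by zero or one, so

$$D(a)-1\le D^{-n}(a)\le D(a). \tag{17}$$

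It follows that $w_i^{-n}\le w_i+L^{-2}$ for every $n$. Each $x^{(i)}$ is feasible, so every column of $x$ sums to at most

$$\frac1{1+\eta}\sum_{i=1}^{L-1}\big(w_i+L^{-2}\big)\le1.$$

Finally, suppose that $D(\alpha)=0$ and that $N$ is large enough for $1/L\le\alpha$. Then $F_i^{-n}=0$ whenever $i/L\le\alpha$. In particular $F_1^{-n}=0$, so the weights of user $n$ sum to one.

If $w_i^{-n}>0$, then $F_{i+1}^{-n}>0$ and $F_i^{-n}<1$. The first inequality gives $i/L>\alpha-\eta$. The second, with (17), gives $D(i/L)\le L^2$. Proposition 3 thus applies to every run with positive weight, with the same error term. Averaging over these runs and dividing by $1+\eta$ completes the proof. ∎
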